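# Sharp Lower Bounds for Finite-Step Hybrid Steepest-Descent Methods under Strong Monotonicity on the Constraint Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider variational inequalities over the fixed point set $C$ of a nonexpansive mapping $T$ in an infinite-dimensional Hilbert space. The operator $F$ is $\kappa$-Lipschitzian, and it is assumed to be $\eta$-strongly monotone on $C$ only. When $T$ is a retraction and $F$ vanishes at the solution, we show that the classical contraction factor $\sqrt{1-\eta^2/\kappa^2}$ per evaluation of $T$ is exactly optimal among all deterministic methods, even if evaluations of $F$ are free. Thus extragradient acceleration does not survive the replacement of the projection by $T$. More generally, suppose that $\operatorname{dist}(x,C)\le K\|x-Tx\|$ with $K\ge1$, and that $\kappa\ge2\eta$. We determine, up to absolute constants, how many evaluations of $T$ are needed by the best deterministic method and by the best relaxed hybrid steepest-descent method with at most $m$ steps. When $F$ vanishes at the solution, the two numbers have the same order precisely when $m$ is at least of order $K\eta/\kappa$.

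## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, $P_C$ is the metric projection, and $d(x)=\|x-P_Cx\|$. Suppose that $F$ is $\kappa$-Lipschitzian and $\eta$-strongly monotone on $C$, where $0<\eta<\kappa$. Then exactly one $u^*\in C$ satisfies

$$\mathrm{VI}(F,C)\qquad \langle F(u^*),v-u^*\rangle\ge0\quad\text{for all }v\in C.\tag{1.1}$$

Put

$$Q=\kappa/\eta,\qquad q=\sqrt{1-Q^{-2}}.\tag{1.2}$$

The projection method $x\mapsto P_C(x-\eta\kappa^{-2}F(x))$ contracts with factor $q$, so it takes of the order of $Q^2$ iterations to halve the error. Extragradient methods take only of the order of $Q$, and they too evaluate $F$ only on $C$ [1, 2]. The known lower bounds for general first-order methods are accordingly linear in $Q$ (see, e.g., [3, 4]).

Yamada's hybrid steepest-descent method [5] replaces $P_C$ by a nonexpansive mapping $T$ with $\operatorname{Fix}(T)=C$. Lin [6] extended it to an arbitrary number $m$ of nested steps, which we call the *depth*.

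**Algorithm 1.1** (see [6]). Given $u_0\in H$, weights $\alpha_n^{(k)}\in[0,1)$ and step sizes $\gamma_n^{(k)}\ge0$, set $u_n^{(m+1)}=u_n$ and compute

$$u_n^{(k)}=\alpha_n^{(k)}u_n+\big(1-\alpha_n^{(k)}\big)\Big[Tu_n^{(k+1)}-\gamma_n^{(k)}F\big(Tu_n^{(k+1)}\big)\Big],\qquad k=m,\dots,1.\tag{1.3}$$

Then put $u_{n+1}=u_n^{(1)}$.

In [6] the step sizes are $\gamma_n^{(k)}=\lambda_{n+1}^{(k)}t^{(k)}\in(0,2\eta/\kappa^2)$, and the assumptions on $F$ are made on $C$ alone. If $T$ is a *retraction*, that is, $T(H)=C$, then (1.3) uses no other values of $F$, and the setting is also that of [5]. For other $T$ we assume that $F$ is given on $H$ as a $\kappa$-Lipschitzian mapping, and we still require monotonicity only on $C$.

Two questions arise. Can further steps, or any other device, reduce $Q^2$ to $Q$? And are more than two steps ever useful?

For deterministic methods in infinite dimension, the first answer is no. On problems where $T$ is a retraction, $F(u^*)=0$ and $\|u_0-u^*\|\le R$, the smallest worst-case error after $n$ evaluations of $T$ is exactly $q^nR$ (Corollary 3.3). The order $Q^2$ persists when $T$ agrees with $P_C$ up to any fixed positive relative error.

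The second answer is yes. Assume that $d(x)\le K\|x-Tx\|$ with $K\ge1$, and that $\|F(u^*)\|\le G$, $\|u_0-u^*\|\le R$ and $Q\ge2$. With the best parameters and depth at most $m$, the worst-case number of evaluations of $T$ that Algorithm 1.1 needs for accuracy $\varepsilon\le R/2$ has the exact order

$$\Big(KQ^2+\frac{K^2Q}{m}\Big)\ln\frac R\varepsilon+\frac{KG^2}{\eta^2\varepsilon^2}.\tag{1.4}$$

The best deterministic method has the same order without the term containing $m$ (Corollary 4.2). The term in $G$ is of the kind familiar from nonsmooth strongly convex minimization [7]. Our main concern is with the other two terms.

The closest earlier result we know is that of Guille-Escuret et al. [8]. They proved that $q$ is optimal for unconstrained minimization when the Lipschitz and monotonicity inequalities are imposed only between a point and the minimizer. Here they hold for all pairs in $C$, the hard operator is affine, and the whole cost lies in $T$. Park and Ryu [9] found the exact complexity of reducing the residual $\|x-Tx\|$, a problem without $F$. Barros et al. [10] obtained upper bounds under error bounds when $F(x)=x-u$.

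Several ideas below are borrowed. Resisting oracles, and bounding a norm from below through the size of a support, go back to Nemirovsky and Yudin [7]. Potential theory is a standard source of lower bounds for polynomial iterations; see [4]. The inner loop in Section 4 follows the restart principle used in [11, 12].

## 2. Preliminaries

We need three lemmas. For a nonnegative square-integrable function $y$ on an interval, $y^\downarrow$ denotes its nonincreasing rearrangement on $(0,\infty)$, extended by zero to the negative axis.

**Lemma 2.1** (see [13, Chapter 2]). *The functions $y$ and $y^\downarrow$ are equimeasurable, and $\langle y,z\rangle\le\langle y^\downarrow,z^\downarrow\rangle$. In particular, $\int y^\downarrow=\int y$ and $\|y^\downarrow-z^\downarrow\|\le\|y-z\|$. If $y$ vanishes outside a set of measure $a$, then $y^\downarrow$ vanishes outside $(0,a)$.*

The next lemma follows from the parallelogram law.

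**Lemma 2.2.** *If $W$ is nonexpansive, $S=(I+W)/2$ and $B=I-S$, then*

$$\|Sx-Sy\|^2+\|Bx-By\|^2\le\|x-y\|^2.\tag{2.1}$$

**Lemma 2.3.** *Let $\Gamma=\{z\in\mathbb C:\operatorname{Re}z=\eta,\ |z|\le\kappa\}$. There are a probability measure $\nu$ on $\Gamma$ and a number $\omega\in(0,1)$, with $\omega\le2/Q$, such that every polynomial $p$ with $p(0)=1$ satisfies*

$$\|p\|_{L^2(\nu)}^{1-\omega}\Big(\max_{|z|=\kappa}|p(z)|\Big)^{\omega}\ge1.\tag{2.2}$$

*Proof.* Take the harmonic measure at $0$ of the domain $\{|z|<\kappa,\ \operatorname{Re}z<\eta\}$; see [14, Section 4.3]. Let $\omega$ be the mass of the circular arc, and let $\nu$ be the normalized restriction to $\Gamma$. Subharmonicity of $\ln|p|$ and Jensen's inequality give (2.2).

Put $\psi=\arccos(1/Q)$. The angle under which $\Gamma$ is seen from $z$ is a bounded harmonic function. It equals $\pi$ on $\Gamma$, $\psi$ on the arc, and $2\psi$ at $0$. Hence

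$$\omega=\frac{\pi-2\psi}{\pi-\psi}\le\frac4\pi\arcsin\frac1Q\le\frac2Q.\qquad\square$$

## 3. Lower bound theorems

Let $H$ be infinite-dimensional. Fix $u_0\in H$ and constants $0<\eta<\kappa$, $K\ge1$, $G\ge0$ and $R>0$. A problem $(T,F)$ is *admissible* if:

(i) $T:H\to H$ is nonexpansive, $C=\operatorname{Fix}(T)\ne\emptyset$, and $d(x)\le K\|x-Tx\|$ for all $x\in H$;

(ii) $F:H\to H$ is $\kappa$-Lipschitzian on $H$ and $\eta$-strongly monotone on $C$;

(iii) $\|u_0-u^*\|\le R$ and $\|F(u^*)\|\le G$.

Every nonexpansive retraction satisfies (i) with $K=1$. We say that it has *relative error* $\sigma$ if

$$\|Tx-P_Cx\|\le\sigma\,d(x)\quad\text{for all }x\in H.\tag{3.1}$$

A *deterministic method* works in rounds $n=0,1,\dots$. In round $n$ it chooses an arbitrary finite number, makes that many successive evaluations of $F$, announces a point $v_n$, and then evaluates $T$ once. Each choice may be any function of $u_0$, the constants and the previous answers, and the points may lie anywhere in $H$. Thus $v_n$ costs $n$ evaluations of $T$. Algorithm 1.1 is such a method, with $v_{mn}=u_n$.

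**Lemma 3.1.** *Let $(T,F)$ be admissible on a Hilbert space $H_0$ with starting point $z_0$. Let $J:H_0\to H$ be a linear isometry, and put*

$$\Phi y=u_0+J(y-z_0),\qquad\Psi x=z_0+J^*(x-u_0).\tag{3.2}$$

*Then $(\Phi T\Psi,JF\Psi)$ is admissible on $H$, with constraint set $\Phi(C)$ and solution $\Phi u^*$. Affinity of $F$, the retraction property and (3.1) are preserved.*

*Proof.* The mapping $\Phi$ is an isometry, $\Psi$ is nonexpansive, and $\Psi\Phi=I$. The vector $x^\perp=x-\Phi\Psi x$ is orthogonal to the range of $J$. Therefore $P_{\Phi(C)}=\Phi P_C\Psi$, and

$$\operatorname{dist}(x,\Phi(C))^2=d(\Psi x)^2+\|x^\perp\|^2,\qquad\|x-\Phi T\Psi x\|^2=\|\Psi x-T\Psi x\|^2+\|x^\perp\|^2.$$

All assertions follow, since $K\ge1$. $\square$

Our principal result applies to every deterministic method.

**Theorem 3.2.** *Let $w=\sqrt{2K-1}$. For every deterministic method there is an admissible problem, with $F$ affine and with $T$ a retraction if $K=1$, such that for all $n\ge0$,*

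$$\|v_n-u^*\|\ge R\Big(1+\frac1{w^2(Q^2-1)}\Big)^{-n/2}.\tag{3.3}$$

*On the same problem, $\|v_n-u^*\|\le\varepsilon$ implies*

$$n\ge w^2q^2\Big[2Q^2\ln\frac R\varepsilon+\frac{G^2}{\eta^2}\Big(\frac1{\varepsilon^2}-\frac1{R^2}\Big)\Big].\tag{3.4}$$

*For $0<\sigma\le1$, both conclusions also hold with $w=\sigma$ and with $T$ a retraction of relative error $\sigma$.*

*Proof.* We build a problem on a function space whose solution is $0$, while every point that the method can reach has mass one. Such a point has small norm only if its support is long, and only $T$ will be able to lengthen supports. There are six steps.

*Step 1. A chain of affine subspaces.* Put $g=G/\eta$ and $\beta=\sqrt{Q^2-1}$. For $a>0$ define

$$\varphi(a)=\frac a{g^2a+\beta^2},\qquad\ell(a)=\frac{\varphi(a)}{w^2},\qquad I(a)=(-\ell(a),a).$$

The function $\ell$ increases continuously from $0$ to a limit $\ell_\infty\in(0,\infty]$. Let $H_0=L^2(-\ell_\infty,\infty)$, and let $E=L^2(0,\infty)\subset H_0$. Write $y=y^L+y^R$, where $y^R\in E$ and $y^L\perp E$. For $\tau>0$ define the mass

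$$M_\tau(y)=\int y^R+\tau\int y^L,$$

and put

$$A(a)=\{y\in L^2(I(a)):M_w(y)=1\},\qquad V(a)=\{y\in L^2(I(a)):M_w(y)=0\}.$$

The functional $M_w$ on $L^2(I(a))$ has squared norm $a+w^2\ell(a)$. Hence

$$\min_{y\in A(a)}\|y\|^2=\frac1{a+\varphi(a)}.\tag{3.5}$$

Consider the functions of mass one

$$e_a=\frac1a\mathbf 1_{(0,a)},\qquad b_a=\frac1{w\ell(a)}\mathbf 1_{(-\ell(a),0)}.$$

The functions $e_s,b_s$ with $0<s\le a$ span the step functions on $I(a)$. Consequently, $A(a)$ is their closed affine hull.

*Step 2. The operator $F$.* For $a\le a'$ we have

$$\langle e_a,e_{a'}\rangle=\frac1{a'},\qquad\langle b_a,b_{a'}\rangle=g^2+\frac{\beta^2}{a'}.$$

It follows that $b=\lim_{a\to\infty}b_a$ exists, that $\|b\|=g$, and that $b_a-b\perp b$. Moreover,

$$\langle b_a-b,b_{a'}-b\rangle=\beta^2\langle e_a,e_{a'}\rangle.$$

So there is a linear isometry $U:E\to E^\perp$ with $\beta Ue_a=b_a-b$, and its range is orthogonal to $b$. Let $\Pi$ be the orthogonal projection onto $\mathbb Rb$, and define

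$$F(y)=\eta\big(y^R-\beta Uy^R+\Pi y-b\big).\tag{3.6}$$

The first three terms are mutually orthogonal, so

$$\|F(y)-F(0)\|^2=\kappa^2\|y^R\|^2+\eta^2\|\Pi y^L\|^2\le\kappa^2\|y\|^2.$$

Thus the affine mapping $F$ is $\kappa$-Lipschitzian. For $y,z\in E$ we have $\langle F(y)-F(z),y-z\rangle=\eta\|y-z\|^2$. Also, $F(0)=-\eta b$ has norm $G$ and is orthogonal to $E$. Therefore $0$ solves (1.1) on

$$C=\Big\{y\in E:\ y\ge0,\ y\text{ is nonincreasing on }(0,\infty),\ \int y\le1\Big\}.$$

Finally, $F(e_s)=\eta(e_s-b_s)$ and $F(b_s)=0$. By Step 1,

$$F(A(a))\subset V(a).\tag{3.7}$$

*Step 3. The mapping $T$ when $w=\sqrt{2K-1}$.* The set $\Delta_\tau=\{y\in H_0:y\ge0,\ M_\tau(y)\le1\}$ is convex, and it is closed by Fatou's lemma. Writing $z^+=\max\{z,0\}$, we claim that

$$z\in L^2(I(a)),\ M_\tau(z^+)\ge1\quad\Longrightarrow\quad P_{\Delta_\tau}z\in L^2(I(a)),\ M_\tau(P_{\Delta_\tau}z)=1.\tag{3.8}$$

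Let $p=P_{\Delta_\tau}z$. The function $p\mathbf 1_{I(a)}$ belongs to $\Delta_\tau$ and is no farther from $z$, so it equals $p$. Suppose that $M_\tau(p)<1$. Then $p\ne z^+$, and $p+t(z^+-p)\in\Delta_\tau$ for small $t>0$. This point is closer to $z$ than $p$ is, because $z^+$ is the unique nonnegative function nearest to $z$. The contradiction proves (3.8).

Let $\theta=1-1/K$ and $s=w/K$. Then $s^2+\theta^2=1$ and $s+w\theta=w$. Define

$$Ty=(p^R+sp^L)^\downarrow+\theta p^L,\qquad p=P_{\Delta_w}y.\tag{3.9}$$

The two summands lie in $E$ and $E^\perp$, respectively. By Lemma 2.1 and $s^2+\theta^2=1$, the mapping $T$ is nonexpansive. Since $s+w\theta=w$, we have $M_w(Ty)=M_w(p)$. In particular, $Ty\in\Delta_w$ and $(Ty)^R\in C$.

Every point of $C$ is fixed by $T$. Since $(p-Ty)^L=p^L/K$ and $Ty\in\Delta_w$,

$$d(Ty)\le\theta\|p^L\|\le(K-1)\|p-Ty\|\le(K-1)\|y-Ty\|.$$

Hence $d(y)\le K\|y-Ty\|$, and so $\operatorname{Fix}(T)=C$. For $K=1$, the mapping $T$ is a retraction. The interval $I(a)$ has length $a+\ell(a)$, so (3.8) and Lemma 2.1 give

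$$T(A(a))\subset A(a+\ell(a)).\tag{3.10}$$

*Step 4. The mapping $T$ when $w=\sigma\le1$.* The mapping $T_1z=(P_{\Delta_1}z)^\downarrow$ is a nonexpansive retraction onto $C$. In place of (3.9), define

$$Ty=T_1(P_Cy+\sigma y^L).$$

Since $P_Cy=P_Cy^R\in E$, this is again a nonexpansive retraction onto $C$. It satisfies (3.1), because

$$\|Ty-P_Cy\|=\|Ty-T_1P_Cy\|\le\sigma\|y^L\|\le\sigma d(y).$$

Let $y\in A(a)$ and $c=P_Cy$. Truncation shows, as in Step 3, that $c$ vanishes outside $(0,a)$. If $\int c<1$, then $c+t\mathbf 1_{(0,a)}\in C$ for small $t>0$. This gives $\langle y-c,\mathbf 1_{(0,a)}\rangle\le0$, that is, $\int c\ge\int y^R$. Thus either $\int c=1$, or $z=c+\sigma y^L$ satisfies $\int z\ge M_\sigma(y)=1$. In both cases $\int z^+\ge1$. Now (3.8) with $\tau=1$ shows that (3.10) holds here too.

*Step 5. Placing the problem in $H$.* Choose $a_0>0$ with $a_0+\varphi(a_0)=R^{-2}$, and put

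$$a_{n+1}=a_n+\ell(a_n),\qquad A_n=A(a_n),\qquad V_n=V(a_n).$$

Let $z_0$ be the point of least norm in $A_0$. Then $\|z_0\|=R$ and $A_n=z_0+V_n$.

The closed subspaces $V_n$ increase, and their union is dense in $H_0$. Indeed, $a_n\to\infty$, and any $y\in L^2(I(a_n))$ is the limit of $y-M_w(y)e_{a_j}\in V_j$ as $j\to\infty$.

We construct the isometry $J$ of Lemma 3.1 while running the method. At the start of round $n$, it is defined on $V_n$ and its range has infinite codimension. For $n=0$, take any such isometry. To each point $x$ chosen in round $n$, associate

$$\hat x=z_0+(J|_{V_n})^*(x-u_0)\in A_n.$$

Answer an evaluation of $F$ at $x$ by $JF(\hat x)$. This vector is already defined, by (3.7).

When the method asks for $T$ at $x$, first extend $J$ to $V_{n+1}$. Choose the image of $V_{n+1}\ominus V_n$ orthogonal to $J(V_n)$ and to $x'-u_0$ for every point $x'$ chosen so far, including $x$ and $v_n$. There are finitely many such points, so this can be done while keeping infinite codimension. Then answer $u_0+J(T\hat x-z_0)$, which is defined by (3.10).

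The resulting isometry extends to $H_0$. If $x$ was chosen in round $n$, then $J^*(x-u_0)$ is orthogonal to $V_{j+1}\ominus V_j$ for every $j\ge n$. Hence $\Psi x=\hat x$. All the answers are therefore those of the admissible problem $(\Phi T\Psi,JF\Psi)$, whose solution is $u^*=\Phi0$. By (3.5),

$$\|v_n-u^*\|\ge\|\hat v_n\|\ge D_n^{-1/2},\qquad D_n=a_n+\varphi(a_n).\tag{3.11}$$

*Step 6. The growth of $D_n$.* The ratio $(a+\varphi(a))/a$ is nonincreasing and is at most $1+\beta^{-2}=q^{-2}$. Since $\beta^2=q^2Q^2$, we obtain

$$\frac{D_{n+1}}{D_n}\le\frac{a_{n+1}}{a_n}=1+\frac1{w^2(g^2a_n+\beta^2)}\le1+\frac1{w^2q^2(g^2D_n+Q^2)}.\tag{3.12}$$

Dropping the term in $g$ and using $D_0=R^{-2}$ gives (3.3).

The function $f(D)=g^2D+Q^2\ln D$ is increasing and concave. By (3.12),

$$f(D_{n+1})-f(D_n)\le f'(D_n)(D_{n+1}-D_n)\le\frac1{w^2q^2}.$$

If $\|v_n-u^*\|\le\varepsilon$, then $D_n\ge\varepsilon^{-2}$ by (3.11). Summation gives (3.4). $\square$

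**Corollary 3.3.** *Consider the admissible problems in which $T$ is a retraction and $F(u^*)=0$. For every $n\ge0$, the least worst-case error of a deterministic method after $n$ evaluations of $T$ is exactly*

$$\Big(1-\frac{\eta^2}{\kappa^2}\Big)^{n/2}R.$$

*It is attained by Algorithm 1.1 with $m=1$, $\alpha_n^{(1)}=0$ and $\gamma_n^{(1)}=\eta/\kappa^2$.*

*Proof.* The lower bound is (3.3) with $K=1$ and $G=0$. For the upper bound, the mapping $I-\eta\kappa^{-2}F$ is $q$-Lipschitzian on $C$ and fixes $u^*$. Hence

$$\|u_{n+1}-u^*\|\le q\|Tu_n-u^*\|\le q\|u_n-u^*\|.\qquad\square$$

Both features of the setting matter here. If $T=P_C$, the extragradient method is faster for large $Q$. If $F$ is $\eta$-strongly monotone on all of $H$ and $F(u^*)=0$, then $u^*$ can be approximated without evaluating $T$ at all.

The next theorem measures the cost of bounded depth. It places no upper limit on the step sizes, and the parameters may be chosen with full knowledge of the problem.

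**Theorem 3.4.** *There is an admissible problem, with $T$ and $F$ affine and $F(u^*)=0$, on which Algorithm 1.1 satisfies*

$$\|u_n-u^*\|\ge\frac R{\sqrt2}\exp\Big(-\frac{m^2n}{3K^2Q}\Big)\tag{3.13}$$

*for every depth $m\le K$, all $\alpha_n^{(k)}\in[0,1)$ and $\gamma_n^{(k)}\ge0$, and every $n\ge0$.*

*Proof.* Take $\nu$ and $\omega$ from Lemma 2.3, and let $\vartheta=2\arcsin(1/(2K))$. Then $m\vartheta\le\pi/3$. On the real Hilbert space $H_0=L^2(\nu;\mathbb C)\oplus\mathbb C$, define

$$T(f,\zeta)=(f,e^{i\vartheta}\zeta),\qquad F(f,\zeta)=(zf,-\kappa\zeta),\qquad u_0=\frac R{\sqrt2}(1,1).\tag{3.14}$$

Here $zf$ denotes multiplication by the variable $z\in\Gamma$. We have $C=L^2(\nu;\mathbb C)\oplus\{0\}$ and $|1-e^{i\vartheta}|=1/K$. So the problem is admissible, with $u^*=0$. Lemma 3.1 transfers it to $H$, and $\Phi$ carries iterates to iterates.

Expand (1.3). There are weights $\pi_{n,j}\ge0$, $0\le j\le m$, which depend only on the $\alpha_n^{(k)}$ and have sum one, such that iteration $n$ multiplies the two components by

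$$p_n(z)=\sum_{j=0}^m\pi_{n,j}\prod_{k=1}^j\big(1-\gamma_n^{(k)}z\big),\qquad Z_n=\sum_{j=0}^m\pi_{n,j}e^{ij\vartheta}\prod_{k=1}^j\big(1+\gamma_n^{(k)}\kappa\big),$$

respectively. Put $c=\cos(m\vartheta/2)$. Then

$$|Z_n|\ge\operatorname{Re}\big(e^{-im\vartheta/2}Z_n\big)\ge c\,p_n(-\kappa).$$

The polynomial $p=p_0\cdots p_{n-1}$ satisfies $p(0)=1$. Its coefficients in powers of $-z$ are nonnegative, so $\max_{|z|=\kappa}|p(z)|=p(-\kappa)$. By Lemma 2.3,

$$\frac{\sqrt2}R\|u_n\|\ge\max\big\{\|p\|_{L^2(\nu)},\,c^np(-\kappa)\big\}\ge\|p\|_{L^2(\nu)}^{1-\omega}\big(c^np(-\kappa)\big)^\omega\ge c^{2n/Q}.$$

Finally, $\sin(m\vartheta/2)\le m/(2K)\le1/2$. Therefore $c^2\ge1-m^2/(4K^2)\ge\exp(-m^2/(3K^2))$, and (3.13) follows. $\square$

**Remark 3.5.** Problem (3.14) also shows that, for general $T$, the convergence theorem of [6] needs strong monotonicity on a larger set than $C$, such as $T(H)$. Let $m\le K$. Take $\alpha_n^{(1)}=0$, $\alpha_n^{(k)}=1-(n+2)^{-2}$ for $k\ge2$, and $\lambda_n^{(k)}=1/(n+2)$ for all $k$. These sequences satisfy conditions (i)–(iv) of [6, Theorem 3.2]. However,

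$$|Z_n|\ge\operatorname{Re}(e^{-i\vartheta}Z_n)\ge\big(1-(n+2)^{-2}\big)\Big(1+\frac{\kappa t^{(1)}}{n+3}\Big),$$

so $\|u_n\|\to\infty$.

## 4. Convergence theorem

We now choose parameters for which Algorithm 1.1 converges on every admissible problem and meets both lower bounds up to constants. Let $1\le m\le K$. For $r>0$ put

$$L=\frac{8K}m,\qquad h=\lceil64L^2\rceil,\qquad\Lambda=G+36\kappa r,\qquad\gamma=\min\Big\{\frac1{4\kappa h},\ \frac{\eta r^2}{1032L\Lambda^2}\Big\}.\tag{4.1}$$

A *stage of radius $r$* consists of $h\lceil4/(\gamma\eta h)\rceil$ iterations of Algorithm 1.1 with

$$\alpha^{(1)}_n=\tfrac12,\qquad\gamma^{(1)}_n=2\gamma,\qquad\alpha^{(k)}_n=\tfrac1m,\qquad\gamma^{(k)}_n=0\quad(2\le k\le m).\tag{4.2}$$

All these step sizes are below $2\eta/\kappa^2$.

**Theorem 4.1.** *Let $1\le m\le K$, and run stages of radii $R,R/2,R/4,\dots$. On every admissible problem, $u_n$ converges strongly to $u^*$. For $0<\varepsilon\le R/2$, the error after $\lceil\log_2(R/\varepsilon)\rceil$ stages is at most $\varepsilon$. The number of evaluations of $T$ in these stages is at most an absolute constant times (1.4).*

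*Proof.* After a translation, we may assume that $u^*=0$. We study one stage of radius $r$, starting from a point of norm at most $r$. Put $\mu=\gamma\Lambda$.

*Step 1. The inner steps improve the error bound.* Given $x$, define

$$y_0=x,\qquad y_j=\frac1mx+\Big(1-\frac1m\Big)Ty_{j-1},\qquad Wx=Ty_{m-1}.$$

The mapping $W$ is nonexpansive and fixes every point of $C$. With $S$ and $B$ as in Lemma 2.2, one iteration is the mapping

$$\Theta x=Sx-\gamma F(Wx).$$

Let $z$ be the solution of $z=\frac1mx+(1-\frac1m)Tz$. Then

$$\|Wx-Tz\|\le\|y_{m-1}-z\|\le\Big(1-\frac1m\Big)^m\|x-Tz\|\le\frac12\|x-Tz\|.$$

Hence $\|x-Tz\|\le2\|x-Wx\|=4\|Bx\|$, and

$$d(x)\le\|x-z\|+K\|z-Tz\|=\Big(1+\frac{K-1}m\Big)\|x-Tz\|\le L\|Bx\|.\tag{4.3}$$

Lemma 2.2 also gives

$$\|\Theta x-\Theta y\|^2\le(1+\gamma\kappa)^2\|x-y\|^2-\|Bx-By\|^2.\tag{4.4}$$

Since $(1+\gamma\kappa)^h\le2$, the mappings $\Theta^j$ with $j\le h$ are $2$-Lipschitzian.

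*Step 2. The distance to $C$.* We claim that if $\|x\|\le9r$, then

$$d(\Theta^jx)\le2d(x)+4L\mu\quad(0\le j\le h),\qquad d(\Theta^hx)\le\tfrac12d(x)+14L\mu.\tag{4.5}$$

Put $c=P_Cx$, $\delta=d(x)$, $x_j=\Theta^jx$ and $c_j=\Theta^jc$. Both $\|c\|$ and $\delta$ are at most $\|x\|$, and $\|c_1-c\|=\gamma\|F(c)\|\le\mu$. For $j\le h$ it follows that

$$\|c_{j+1}-c_j\|\le2\mu,\qquad\|c_j-c\|\le2h\mu,\qquad\|x_j-c_j\|\le2\delta.$$

If $v$ is one of the points $x_j,c_j$ with $j\le h$, then

$$\gamma\|F(Wv)\|\le\gamma\|F(c)\|+\gamma\kappa\|v-c\|\le\gamma(G+3\kappa\|x\|)+2\gamma\kappa h\mu\le2\mu.$$

So $\|Bv\|$ and $\|v-\Theta v\|$ differ by at most $2\mu$. In particular, $\|Bc_j\|\le4\mu$. By (4.3), $d(c_j)\le4L\mu$, which gives the first part of (4.5).

Iterating (4.4) yields $\sum_{j<h}\|Bx_j-Bc_j\|^2\le4\delta^2$. Hence some $j<h$ satisfies $\|Bx_j\|\le4\mu+2\delta/\sqrt h$. For this $j$,

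$$\|Bx_h\|\le2\mu+\|x_h-x_{h+1}\|\le2\mu+2\|x_j-x_{j+1}\|\le14\mu+\frac{4\delta}{\sqrt h}.$$

The second part of (4.5) follows from (4.3) and $\sqrt h\ge8L$.

*Step 3. Descent near $C$.* Let $\|v\|\le9r$ and $c=P_Cv$. The points $Wv$ and $Sv$ lie within $d(v)$ of $c$. Strong monotonicity on $C$ and (1.1) give

$$\langle F(c),c\rangle\ge\eta\|c\|^2\ge\eta\|v\|^2-2\kappa\|v\|d(v).$$

Since $\|F(Wv)\|\le G+\kappa\|v\|$, we obtain

$$\begin{aligned}\langle F(Wv),Sv\rangle&=\langle F(c),c\rangle+\langle F(Wv)-F(c),c\rangle+\langle F(Wv),Sv-c\rangle\\&\ge\eta\|v\|^2-(G+4\kappa\|v\|)d(v)\\&\ge\eta\|v\|^2-\Lambda d(v).\end{aligned}$$

If also $d(v)\le64L\mu$, then (4.1) gives

$$\|\Theta v\|^2\le(1-2\gamma\eta)\|v\|^2+129L\mu^2\le(1-2\gamma\eta)\|v\|^2+2\gamma\eta(r/4)^2.$$

Write $X(v)=(\|v\|-r/4)^+$. If $\|v\|\ge r/4$, the right-hand side is at most $(\|v\|-\gamma\eta X(v))^2$. Otherwise it is at most $(r/4)^2$. In both cases $X(\Theta v)\le(1-\gamma\eta)X(v)$.

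By induction and the first part of (4.5),

$$\|y\|\le9r,\ d(y)\le30L\mu\quad\Longrightarrow\quad X(\Theta^jy)\le(1-\gamma\eta)^jX(y)\quad(0\le j\le h).\tag{4.6}$$

*Step 4. One stage halves the radius.* Put $Y(x)=(d(x)-30L\mu)^+$ and $\chi=(1-\gamma\eta)^h$. By (4.1), $\chi\ge3/4$.

Let $\|x\|\le9r$. Move from $x$ towards $P_Cx$ through the distance $Y(x)$, and call the resulting point $y$. Then $\|y\|\le\|x\|$ and $d(y)\le30L\mu$. From (4.5), (4.6) and the Lipschitz bound on $\Theta^h$,

$$X(\Theta^hx)\le\chi X(x)+2Y(x),\qquad Y(\Theta^hx)\le\tfrac12Y(x).$$

Thus $Z=X+8Y$ satisfies $Z(\Theta^hx)\le\chi Z(x)$.

At the start of the stage, $Z\le9r-r/4$. Since $\|x\|\le r/4+Z(x)$, the estimate can be repeated every $h$ iterations. The stage has at least $4/(\gamma\eta)$ iterations, so its last point has norm at most

$$\frac r4+9e^{-4}r<\frac r2.$$

The intermediate points satisfy $\|\Theta^jx\|\le\|\Theta^jy\|+2Y(x)\le11r$. Since the radii tend to zero, $u_n\to0$ in norm.

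*Step 5. The cost.* A stage has at most $5/(\gamma\eta)$ iterations. By (4.1), its number of evaluations of $T$ is at most an absolute constant times

$$\frac{K^2Q}m+KQ^2+\frac{KG^2}{\eta^2r^2}.$$

Summing over the radii $r=2^{-j}R>\varepsilon$ gives (1.4). $\square$

Let $N(\varepsilon)$ be the least number of evaluations of $T$ with which some deterministic method has error at most $\varepsilon$ on all admissible problems. Define $N_m(\varepsilon)$ in the same way for Algorithm 1.1 with depth at most $m$ and parameters chosen by any deterministic rule.

**Corollary 4.2.** *Let $H$ be infinite-dimensional, and let $Q\ge2$, $K\ge1$, $G\ge0$, $m\ge1$ and $0<\varepsilon\le R/2$. Then, with absolute implied constants,*

$$N(\varepsilon)\asymp KQ^2\ln\frac R\varepsilon+\frac{KG^2}{\eta^2\varepsilon^2},\qquad N_m(\varepsilon)\asymp N(\varepsilon)+\frac{K^2Q}m\ln\frac R\varepsilon.$$

*In particular, for $G=0$,*

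$$\frac{N_m(\varepsilon)}{N(\varepsilon)}\asymp1+\frac K{mQ}.$$

*Proof.* For the upper bounds, apply Theorem 4.1 with depths $\lfloor K\rfloor$ and $\min\{m,\lfloor K\rfloor\}$, respectively. The lower bound on $N(\varepsilon)$ follows from (3.4), and $N_m(\varepsilon)\ge N(\varepsilon)$.

If $m\le K$, Theorem 3.4 applies to every depth at most $m$. It gives

$$N_m(\varepsilon)\ge\frac{3K^2Q}m\ln\frac R{\sqrt2\,\varepsilon}\ge\frac{3K^2Q}{2m}\ln\frac R\varepsilon.$$

If $m>K$, then $K^2Q/m\le KQ^2$, so this term is absorbed by $N(\varepsilon)$. $\square$

Thus no fixed depth has optimal order for all $K$ and $Q$, whereas depth $\lceil K/Q\rceil$ does. We make no claim about general randomized methods or about spaces of fixed finite dimension. We also do not know whether the dependence on $\sigma$ in Theorem 3.2 is sharp.
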